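\documentclass[sigconf,10pt,nonacm]{acmart}
\usepackage{tabularx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rs}{\boldsymbol{\rho}_s}
\newcommand{\ar}{\widehat{\boldsymbol{\rho}}_s}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tea}{\textsf{TEA}}
\newcommand{\teap}{\textsf{TEA+}}
\newcommand{\walk}{\mathsf{Walk}}
\newcommand{\push}{\mathsf{Push}}
\newcommand{\header}[1]{\vspace{2mm}\noindent{\bf #1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of the TEA+ Guarantee for Heat Kernel PageRank}
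\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy

\begin{abstract}
{\em Heat kernel PageRank} (HKPR) scores the nodes of a graph by where a random
walk of Poisson length ends. The \teap{} algorithm of Yang et al.\ (SIGMOD 2019)
estimates it by pushing probability mass from a seed, discarding small residues,
and sampling walks from the rest. Their main theorem gives a degree-normalized
relative error guarantee at all nodes with probability $1-p_f$.

We give a short, self-contained proof of this theorem with its original constants.
The proof uses the first step of the walk, the stationarity of the degree vector,
and one application of Markov's inequality. It covers every order of pushes, and
it treats large and small HKPR values together. It also repairs the original
argument, which quotes a two-sided Chernoff bound without its factor $2$. The
algorithm is unchanged for $p_f\le 2/3$. Larger values are capped at $2/3$, and we
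show that the theorem is false without some cap.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Local clustering looks for a well-separated set of nodes around a seed while
reading only a small part of the graph. A standard approach estimates the heat
kernel PageRank (HKPR) \cite{chung2007} of the seed and ranks the nodes by
estimate divided by degree. Kloster and Gleich \cite{kloster2014} compute the
estimate deterministically, and Chung and Simpson \cite{chung2014} sample it.
Yang, Xiao, Wei, Bhowmick, Zhao, and Li \cite{yang2019} combine the two
techniques in \tea{} and its refinement \teap{}. Their main result
\cite[Theorem~3 and Section~5.5]{yang2019} is that \teap{} has relative error
$\epsilon_r$ on all degree-normalized values above $\delta$, and absolute error
$\epsilon_r\delta$ on the others, with probability at least $1-p_f$. For heat
constant $t$, its expected time on an $n$-node graph is
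$O\big(t\log(n/p_f)/(\epsilon_r^2\delta)\big)$.

\begin{table*}[t]
\centering\small
\caption{The ingredients of the two proofs.}\label{tbl:compare}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
{\bf Task} & {\bf Yang et al.\ \cite{yang2019}} & {\bf This paper}\\ \hline
Law of a walk & Induction on its length (Lemma 2) & A telescoping product\\ \hline
Push invariant & Induction with re-indexed series (Lemma 1) &
The first step of the walk\\ \hline
Discarded residue & Reversibility (Lemma 6, cited), used separately in Theorem 2
and Section 5.5 & $\bd\bP=\bd$, used once\\ \hline
Sampling error & Chernoff bound (Lemma 5, cited) in two regimes, each then
combined with the bias & One Markov inequality for the total error\\ \hline
Walk length & Exact expectation (Lemma 4) & A termwise inequality\\ \hline
\end{tabularx}
\end{table*}

\header{Motivation.}
The proof in \cite{yang2019} rests on five lemmas and an auxiliary theorem
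(Table~\ref{tbl:compare}). Much of the work goes into checking that an explicit
series is compatible first with the pushes and then with the walks. There is also
a gap. The two-sided Chernoff bound quoted as Lemma~5 lacks the usual factor $2$;
as printed, it fails for one fair coin and deviation $1/2$. Restoring the factor
gives failure probability $2p_f$, not $p_f$.

\header{Our contributions.}
First, we prove the \teap{} theorem in three short steps
(Appendix~\ref{sec:proof-main}). We work with the matrix of the walk routine
itself, so that the push invariant holds by definition. The early exit of \teap{}
becomes a special case of its residue reduction. One inequality then handles the
bias, both tails, and both ranges of HKPR values. No lemma of \cite{yang2019} and
no concentration theorem is assumed.

Second, the proof closes the gap without enlarging the sample size, for all
$p_f\le 2/3$; the experiments in \cite{yang2019} use $p_f=10^{-6}$. A larger $p_f$
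is replaced by $2/3$, which leaves the asymptotic cost unchanged. Some restriction
of this kind is necessary: with $p_f=0.99$, the uncapped algorithm can fail with
probability $1$.

\header{Paper Organization.}
Section~\ref{sec:bg} fixes notation and Section~\ref{sec:so} explains the idea.
Section~\ref{sec:teap} states \teap{} and its guarantee, and
Section~\ref{sec:tea} treats \tea{}. Section~\ref{sec:rel} discusses earlier work
and Section~\ref{sec:ccl} concludes. Appendix~\ref{sec:cap} contains the
counterexample, and Appendix~\ref{sec:proof} the proofs.

\section{Preliminaries}\label{sec:bg}

\subsection{Basic Terminology}
The graph $G=(V,E)$ is undirected, with $n$ nodes, $m$ edges, and degrees
$d(v)\ge1$. Vectors are rows, and inequalities and minima between them are
entrywise. We write $\be_u$ for the indicator vector of $u$ and $\bd$ for the
degree vector. The transition matrix has $\bP[u,v]=1/d(u)$ if $uv\in E$, and $0$
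otherwise. Each neighbor of $v$ contributes $1$ to $(\bd\bP)[v]$, so
$\bd\bP=\bd$. Logarithms are natural.

\subsection{Heat Kernel PageRank}
For a heat constant $t>0$ and $k\ge0$, let
\[
\eta(k)=\frac{e^{-t}t^k}{k!},\qquad
\psi(k)=\sum_{j\ge k}\eta(j),\qquad
\theta_k=\frac{\eta(k)}{\psi(k)}.
\]
The HKPR vector of a seed $s$ is $\rs=\sum_{k\ge0}\eta(k)\,\be_s\bP^k$.

\section{Solution Overview}\label{sec:so}

The two conditions of \cite[Definition~1]{yang2019} can be written as one.

\begin{definition}\label{def:approx}
A vector $\ar$ is {\em $(d,\epsilon_r,\delta)$-approximate} if, for all $v\in V$,
\[
\big|\ar[v]-\rs[v]\big|\le\epsilon_r\max\{\rs[v],\,\delta d(v)\}.
\]
\end{definition}

\teap{} holds some unprocessed mass, called residue, and does three things with
it. It {\em pushes} some, which is one step of the walk carried out in
expectation, and so causes no error. It {\em discards} some, in total at most
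$\epsilon_r\delta\,\bd$. Since the walk fixes $\bd$, the resulting bias is also at
most $\epsilon_r\delta\,\bd$. It {\em samples} the rest, which adds a scaled
binomial variable to each entry. These are the three steps of the proof.

\section{The TEA+ Algorithm}\label{sec:teap}

\subsection{Walks and Pushes}
The routine $\walk(u,k)$ returns $u$ with probability $\theta_k$. Otherwise it
moves to a uniformly random neighbor $u'$ and returns $\walk(u',k+1)$. Let
$\bW_k[u,v]$ be the probability that $\walk(u,k)$ returns $v$.

\begin{lemma}\label{lem:walk}
For every $k\ge0$:
\begin{enumerate}
\item[(a)] $\bW_k=\theta_k\bI+(1-\theta_k)\bP\bW_{k+1}$;
\item[(b)] $\be_s\bW_0=\rs$ and $\bd\bW_k=\bd$;
\item[(c)] $\walk(u,k)$ makes at most $t$ moves in expectation.
\end{enumerate}
\end{lemma}

The algorithm stores a {\em reserve} vector $\bq$ and {\em residue} vectors
$\br_0,\br_1,\ldots$\,. The operation $\push(u,k)$ reads $x=\br_k[u]$, sets this
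entry to $0$, and performs
\[
\bq\gets\bq+x\theta_k\be_u,\qquad
\br_{k+1}\gets\br_{k+1}+x(1-\theta_k)\be_u\bP .
\]
It makes $d(u)$ neighbor updates.

\subsection{Details of TEA+}
Algorithm~\ref{alg:teap} restates \cite[Algorithm~5]{yang2019}. Its parameters are
\begin{gather*}
S=\sum_{v\in V}p_f^{\,d(v)-1},\qquad p'_f=\frac{p_f}{\max\{1,S\}},\\
\omega=\frac{8(1+\epsilon_r/6)\log(1/p'_f)}{\epsilon_r^2\,\delta}.
\end{gather*}

\begin{algorithm}[t]
\small
\caption{\teap{} \cite{yang2019}}\label{alg:teap}
\KwIn{Graph $G$, seed $s$, and $t,\epsilon_r,\delta,p_f$}
\KwOut{An estimate of $\rs$}
$p_f\gets\min\{p_f,2/3\}$; compute $p'_f$ and $\omega$\;
$\bq\gets\mathbf 0$; $\br_0\gets\be_s$; $\br_k\gets\mathbf 0$ for $k\ge1$\;
Perform pushes, with at most $\omega t/2$ neighbor updates in total\;
\lIf{$\sum_k\max_u \br_k[u]/d(u)\le\epsilon_r\delta$}{\Return $\bq$}
For each $k$: $\beta_k\gets\|\br_k\|_1/\sum_j\|\br_j\|_1$ and
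$\bc_k\gets\min\{\br_k,\ \beta_k\epsilon_r\delta\,\bd\}$\;
$\alpha\gets\sum_k\|\br_k-\bc_k\|_1$; $n_r\gets\lceil\alpha\omega\rceil$;
$\ar\gets\bq+\frac{\epsilon_r\delta}{2}\bd$\;
\For{$i=1$ \KwTo $n_r$}{
Draw $(u,k)$ with probability $(\br_k-\bc_k)[u]/\alpha$\;
$v\gets\walk(u,k)$; $\ar[v]\gets\ar[v]+\alpha/n_r$\;
}
\Return $\ar$\;
\end{algorithm}

In Line~3, Yang et al.\ fix a hop limit $K$ and push entries with $k<K$ and
$\br_k[u]>\epsilon_r\delta\,d(u)/K$. They stop when no such entry remains, when
the next push would reach the budget, or when the test of Line~4 succeeds. Our
accuracy proof allows any deterministic rule.

The cap in Line~1 is our only change to the algorithm. We also settle two details
of the original pseudo-code. We round $\alpha\omega$ up, and we start the step
counter of a walk at $0$, as the proofs and the worked example in \cite{yang2019}
do.

\subsection{Analysis}\label{sec:analysis}

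\noindent{\bf Correctness.}
The following is Theorem~3 of \cite{yang2019}.

\begin{theorem}\label{thm:main}
Let $t>0$ and $\epsilon_r,\delta,p_f\in(0,1)$. With probability at least $1-p_f$,
the output of Algorithm~\ref{alg:teap} is $(d,\epsilon_r,\delta)$-approximate.
\end{theorem}

\header{Time and Space Complexities.}
We use the cost model of \cite{yang2019}. Vectors are sparse, $S$ is precomputed
with the graph, and arithmetic, table access (including to $\theta_k$), and random
draws have unit cost. The offset $\frac{\epsilon_r\delta}{2}\bd$ is stored as a
scalar.

Line~3 makes at most $\omega t/2$ updates. Its stopping test takes constant
amortized time if we push level by level. Indeed, level $k$ receives no further
mass once level $k-1$ is finished, so we can scan it with precomputed suffix
maxima; the maxima over skipped entries and over level $k+1$ only grow. At most
$1+\omega t/2$ residues are non-zero. Lines~4--6 and an alias table
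\cite{walker1974} for Line~8 take time linear in that number. Pushes conserve
mass, so $\alpha\le1$ and $n_r\le\omega+1$. By Lemma~\ref{lem:walk}(c), each walk
takes $O(1+t)$ expected time. Finally, $S\le n$ gives $p'_f\ge p_f/n$. Hence the
expected time is
\[
O\big((1+t)\,\omega\big)=
O\!\left(\frac{(1+t)\log(n/p_f)}{\epsilon_r^2\,\delta}\right),
\]
and the space is at most this plus $O(m+n)$ for the graph. These are the bounds of
\cite{yang2019}, where $1+t$ is written as $t$, as is appropriate for
$t=\Omega(1)$.

\section{The TEA Algorithm}\label{sec:tea}

The preliminary algorithm \tea{} pushes until $\br_k\le r_{max}\bd$ for all $k$.
It has no early exit, no discarding, and no offset, and it uses
$\omega=2(1+\epsilon_r/3)\log(1/p'_f)/(\epsilon_r^2\delta)$. The same argument
applies to it.

\begin{corollary}\label{cor:tea}
\tea{} fails to be $(d,\epsilon_r,\delta)$-approximate with probability at most
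$2p_f$, and at most $p_f$ if $\log(2/p'_f)$ replaces $\log(1/p'_f)$ in $\omega$.
With $r_{max}=1/\omega$, it meets the bounds of Section~\ref{sec:analysis}.
\end{corollary}

Theorem~1 of \cite{yang2019} claims $p_f$ without this replacement, by way of the
misquoted Chernoff bound. We recover the missing factor for \teap{}, but not for
\tea{}.

\section{Related Work}\label{sec:rel}

\noindent{\bf The original analysis.}
The closest work is \cite{yang2019}, and we know of no other proof of its main
theorem. The algorithm, the parameter $p'_f$, and the split of $\rs$ into a
reserve, a sampled part, and a discarded part are all due to Yang et al. Our
matrix $\bW_k$ equals their series $\mathbf h^{(k)}$. Our contribution is the
shorter route through this split, and a valid derivation of the stated constant.

\header{Methods for personalized PageRank.}
Push invariants go back to Andersen, Chung, and Lang \cite{andersen2006}. Bounding
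leftover residue through the stationarity of the degrees is standard in that
setting; see the survey \cite{survey2024}. FORA \cite{fora2019} completes a
forward push with random walks, and its analysis includes the factor $2$ in the
tail bound. Banerjee and Lofgren \cite{banerjee2015} keep one residue vector per
hop in a reverse push, and they state their error as a maximum, as we do in
Definition~\ref{def:approx}.

\header{Other methods for HKPR.}
AGP \cite{agp2021} uses the ratios $\theta_k$ for general weight sequences in a
randomized push. ChebyPush \cite{cheby2024} replaces powers of $\bP$ with
Chebyshev polynomials. Both are different algorithms with different guarantees.

\header{Tail bounds.}
Estimate~\eqref{eq:mgf} below is the usual calculation behind Bernstein's
inequality \cite[Chapter~2]{blm2013}. Applying Markov's inequality to a hyperbolic
cosine is also classical. What saves the factor $2$ here is to apply it to the
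total error, bias included, after subtracting its minimum value. Huber
\cite{huber2018} saves a factor $2$ in a different way, by adding noise to the
random variable.

\section{Conclusions}\label{sec:ccl}

The guarantee of \teap{} follows from two identities for its walk routine and one
use of Markov's inequality. The Poisson law matters only for the running time. The
accuracy proof therefore applies to any length distribution with unbounded
support, including the geometric one of personalized PageRank on undirected
graphs.

\appendix

\section{Capping $p_f$ for TEA+}\label{sec:cap}

Theorem~\ref{thm:main} is false if the cap in Line~1 is removed. Let $G$ be an
$N$-clique with the seed $s$ attached to one of its nodes. Take $t=1$,
$\epsilon_r=1/2$, $\delta=2/5$, and $p_f=0.99$. As $N\to\infty$, we have $S\to1$,
so $\omega\to\frac{260}{3}\log\frac{100}{99}<0.88$. The only neighbor of $s$ has
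degree $N$, so $\bP^k[s,s]\le1/N$ for $k\ge1$, and $\rs[s]\to1/e$.

Fix $N$ so that $\omega<1$ and $0.36<\rs[s]<0.4$. The permitted error at $s$ is
then $0.2$. The budget allows no push, the test of Line~4 fails, and Line~5 leaves
$\alpha=0.8$. One walk is run, so $\ar[s]\in\{0.1,\,0.9\}$, and both values are
too far from $\rs[s]$. Rounding $n_r$ down gives $0.1$ and fails as well. We do
not claim that $2/3$ is the largest valid cap.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:walk}}
\begin{proof}
Part (a) restates the definition of $\walk$. The stopping decisions do not depend
on the nodes visited, and $1-\theta_j=\psi(j+1)/\psi(j)$. So the walk makes
exactly $\ell$ moves with probability
\[
\theta_{k+\ell}\prod_{j=k}^{k+\ell-1}(1-\theta_j)=\frac{\eta(k+\ell)}{\psi(k)} .
\]
These probabilities sum to $1$. Thus $\bW_k$ is an average of powers of $\bP$,
with weights $\eta(\ell)$ when $k=0$, and (b) follows from $\bd\bP=\bd$. For (c),
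sum $\ell\,\eta(k+\ell)\le(k+\ell)\,\eta(k+\ell)=t\,\eta(k+\ell-1)$ over
$\ell\ge1$ and divide by $\psi(k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
\begin{proof}
By Line~1, we may assume $p_f\le2/3$.

\header{Step 1: pushing.}
The vector $\bq+\sum_k\br_k\bW_k$ starts at $\be_s\bW_0=\rs$. A push replaces a
term $x\be_u\bW_k$ with $x\be_u\big(\theta_k\bI+(1-\theta_k)\bP\bW_{k+1}\big)$,
which is the same vector by Lemma~\ref{lem:walk}(a). So after Line~3,
\[
\textstyle\rs=\bq+\sum_k\br_k\bW_k .
\]

\header{Step 2: discarding.}
Suppose that $\mathbf 0\le\bc_k\le\beta_k\epsilon_r\delta\,\bd$ with
$\sum_k\beta_k\le1$. Since $\bW_k$ is non-negative and fixes $\bd$,
\begin{equation}\label{eq:bias}
\textstyle\mathbf 0\le\bb:=\sum_k\bc_k\bW_k\le\epsilon_r\delta\,\bd .
\end{equation}
If Line~4 returns, this applies with $\bc_k=\br_k$ and
$\beta_k=\max_u\br_k[u]/(\epsilon_r\delta d(u))$. Then $\rs-\bq=\bb$, and we are
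done. Otherwise, take the $\bc_k$ of Line~5. Then $\rs=\bq+\ba+\bb$, where
$\ba=\sum_k(\br_k-\bc_k)\bW_k$.

\header{Step 3: sampling.}
Fix a node $v$, and put
\[
M=\max\{\rs[v],\delta d(v)\},\quad
\lambda=\frac{4\log(1/p'_f)}{\epsilon_r\delta},\quad
z=e^{\lambda\epsilon_rM/4}.
\]
Note that $z\ge(1/p'_f)^{d(v)}\ge3/2$. Let $X$ be the total weight that the walks
add to $\ar[v]$. It is $w=\alpha/n_r\le1/\omega$ times a binomial variable, and
its mean is $a=\ba[v]\le M$. By \eqref{eq:bias}, the error at $v$ is
\[
\Delta=(X-a)+\gamma,\quad\text{where }
|\gamma|=\Big|\frac{\epsilon_r\delta d(v)}{2}-\bb[v]\Big|\le\frac{\epsilon_rM}{2}.
\]
Let $y=\lambda w\le\lambda/\omega=\epsilon_r/(2+\epsilon_r/3)$. Since
$j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have
$e^{\pm y}-1\mp y\le y^2/(2-2y/3)\le\epsilon_ry/4$. A binomial variable $B$
satisfies $\E e^{\xi B}\le\exp((e^{\xi}-1)\E B)$, by $1+x\le e^x$. Hence
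\begin{equation}\label{eq:mgf}
\E e^{\pm\lambda(X-a)}\le\exp\Big(\frac aw\,(e^{\pm y}-1\mp y)\Big)
\le e^{\lambda\epsilon_ra/4}\le z .
\end{equation}
(If $\alpha=0$, then $X=a=0$ and the bound $z$ is trivial.)

Now consider $T=e^{\lambda\Delta}+e^{-\lambda\Delta}-2\ge0$. By \eqref{eq:mgf} and
$e^{\lambda|\gamma|}\le z^2$, we have $\E T\le z(z^2+z^{-2})-2$. If
$|\Delta|>\epsilon_rM$, then $T>z^4-2>0$. Markov's inequality gives
\[
\Prob\big[|\Delta|>\epsilon_rM\big]\le\frac{z^3+z^{-1}-2}{z^4-2}
\le\frac1z\le(p'_f)^{d(v)},
\]
where the middle inequality is equivalent to $z\ge3/2$. Summing over $v$ and using
$p'_f\le p_f$, the failure probability is at most
$\sum_v(p'_f)^{d(v)}\le p'_fS\le p_f$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tea}}
\begin{proof}
At most $\psi(k)$ mass ever enters level $k$, and $\push(u,k)$ removes more than
$r_{max}d(u)$ of it. So the pushes make at most
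$\sum_k\psi(k)/r_{max}=(1+t)/r_{max}$ updates, and the rest of the cost analysis
is unchanged.

Step~1 applies as before, and now $\Delta=X-a$. In Step~3, take
$\lambda=2\log(1/p'_f)/(\epsilon_r\delta)$. Then
$y\le\epsilon_r/(1+\epsilon_r/3)$, so $y^2/(2-2y/3)\le\epsilon_ry/2$, and the
calculation in \eqref{eq:mgf} gives
$\E e^{\pm\lambda\Delta}\le e^{\lambda\epsilon_rM/2}$. By Markov's inequality,
each tail beyond $\epsilon_rM$ has probability at most
$e^{-\lambda\epsilon_rM/2}\le(p'_f)^{d(v)}$. The total is at most $2p_f$. With
$p'_f/2$ in place of $p'_f$, it is at most $\sum_v2(p'_f/2)^{d(v)}\le p_f$.
\end{proof}

\end{document}
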